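# Switching Regret of Convex Bandits with an Unknown Number of Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We turn any bandit algorithm with high-probability static regret $cT^\beta$ into one with regret $\tilde O(cS^{1-\beta}T^\beta)$ against action sequences with $S$ constant pieces, for all $S$ at once, under an oblivious adversary. For bandit convex optimization, this gives $\tilde O(d^{3/2}\sqrt{ST})$ regret, as well as the optimal rates in the total variation and in the path length, without knowing any of the three.

## 1 Setting

This section describes the non-stationary bandit problem and the question that we answer.

Let $\mathcal X$ be a measurable set of actions and $\mathcal F$ a class of measurable losses $f\colon\mathcal X\to[0,1]$. The main example is *bandit convex optimization*, where $\mathcal X\subset\mathbb R^d$ is a convex body and $\mathcal F$ consists of the convex losses. The game follows Protocol 1.

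> **Protocol 1**
>
> **input:** the action set $\mathcal X$, the class $\mathcal F$, a horizon $T$
>
> 1. The environment secretly fixes $f_1,\dots,f_T\in\mathcal F$ and measurable maps $y_t\colon\mathcal X\times[0,1]\to[-1,1]$ with $\int_0^1y_t(x,\omega)\,d\omega=f_t(x)$ for all $x$.
> 2. In each round $t=1,\dots,T$, the learner plays $X_t\in\mathcal X$ and observes $Y_t:=y_t(X_t,\omega_t)$, where $\omega_t$ is a fresh uniform variable on $[0,1]$.

The environment is thus oblivious. Noiseless feedback is the case $y_t(x,\omega)=f_t(x)$. For a comparator $u=(u_1,\dots,u_T)\in\mathcal X^T$, the regret and the number of constant pieces are
$$
R_T(u):=\sum_{t=1}^T\bigl(f_t(X_t)-f_t(u_t)\bigr),\qquad S(u):=1+\sum_{t=2}^T\mathbb I\{u_t\ne u_{t-1}\}.
$$

We assume only that one can compete with *constant* comparators. Fix $\delta\in(0,1/2]$ and let $\Lambda:=\lceil\log_2(T/\delta)\rceil+1\ge2$.

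**Assumption 1.** We are given $c\ge2$, $\beta\in[1/2,1)$ and an algorithm $\mathsf A$ with the following property. For each environment, each $n\le T$ and each $v\in\mathcal X$, with probability at least $1-e^{-4\Lambda}$ the actions of $\mathsf A$ satisfy
$$
\sum_{t=1}^n\bigl(f_t(X_t)-f_t(v)\bigr)\le cn^\beta .
$$

For convex losses this holds with $\beta=1/2$. The question is whether a single learner can then guarantee $R_T(u)=\tilde O(\mathrm{poly}(d)\sqrt{S(u)T})$ for every $u$.

Liu et al. (2025) obtain $\tilde O(d^{5/2}\sqrt{ST})$ when $S$ is known, with an algorithm that does not run in polynomial time. When $S$ is unknown, their bandit-over-bandit tuning adds a term polynomially larger than $\sqrt T$. Optimal adaptation is known for the total variation of smooth and strongly convex losses (Wang, 2025) and for unconstrained linear losses (Rumi et al., 2026). The reduction of Wei and Luo (2021) needs an optimistic base algorithm, and it counts changes of the losses, which can number $T-1$ even when the best action never moves.

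The closest work is that of Zhang (2026), who treats unknown $S$ for finitely many arms and an oblivious adversary. Discretizing a convex body into arms loses the $\sqrt T$ rate, so that result does not answer the question. Against an adaptive adversary, adaptation to $S$ is impossible already with finitely many arms (Marinov and Zimmert, 2021).

## 2 Leader and Challengers

We now describe the reduction, called Leader and Challengers (Algorithm 2). It needs a few definitions.

An *interval* is a set of consecutive rounds. It is *dyadic* if it equals $\{(i-1)2^j+1,\dots,i2^j\}$ for some integers $i\ge1$ and $j\ge0$. At most $\Lambda$ of the powers of two $1,2,4,\dots$ are at most $T$. Hence every interval is a disjoint union of at most $2\Lambda$ dyadic intervals. Set
$$
p:=1/\beta\in(1,2],\qquad \mu:=\frac1{4\Lambda^2}.
$$
A *type* is a pair $(\ell,\gamma)$ of powers of two such that
$$
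\gamma\le\ell\le T\qquad\text{and}\qquad q:=\ell\,(c/\gamma)^p\le\mu .
$$
Informally, a copy of $\mathsf A$ that sees only a random fraction $q$ of $\ell$ rounds still has regret about $\gamma$ over all $\ell$ of them. There are at most $\Lambda^2$ types, so we can assign them pairwise disjoint slots $[o,o+2\mu)\subset[0,1/2)$.

Each copy of $\mathsf A$ holds a *proposal*, the action it wants to play next. To *train* the copy is to give it an observation of its proposal, after which it produces a new one. Otherwise its state does not change, even when its proposal is played. Different copies use independent randomness.

Time is divided into epochs. An epoch has a first round $a$ and a planned length $H$. Its *window* and its *target* are
$$
W:=\{a,\dots,\min(a+H-1,T)\},\qquad B:=\text{the least power of two that is at least }2^{10}\Lambda^6cH^\beta .
$$
A *challenger* of the epoch is a pair $k=(I_k,\gamma_k)$ such that $I_k\subset W$ is dyadic, $(|I_k|,\gamma_k)$ is a type, and $\gamma_k\le B$. We write $q_k$ and $o_k$ for the values of $q$ and $o$ of its type.

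> **Algorithm 2** (Leader and Challengers)
>
> **input:** $\mathsf A,c,\beta,T,\delta$
>
> **initialization:** $a:=1$, $H:=1$
>
> While $a\le T$, run the following epoch.
>
> 1. Start a new copy of $\mathsf A$, the *leader*, and set $\Gamma:=0$.
> 2. For each challenger $k$, draw an independent Bernoulli coin $\chi_k$ of mean $(\gamma_k/B)^{p-1}$.
> 3. For $t\in W$, in increasing order:
>    - (a) *Open* each $k$ with $\chi_k=1$ and $\min I_k=t$. It gets a new copy of $\mathsf A$, a score $G_k:=0$ and a weight $w_k:=\mu/T$.
>    - (b) Draw $Z_t$ uniformly from $[0,1)$. If $Z_t\in[o_k,o_k+q_k+w_k)$ for an open $k$, play the proposal of $k$. Otherwise play that of the leader. Observe $Y_t$.
>    - (c) If $Z_t\ge1/2$, train the leader. If $Z_t\in[o_k,o_k+q_k)$ for an open $k$, train $k$.
>    - (d) For each open $k$, compute
>      $$r_{k,t}:=Y_t\left(2\,\mathbb I\{Z_t\ge1/2\}-\frac{\mathbb I\{Z_t\in[o_k,o_k+q_k+w_k)\}}{q_k+w_k}\right),$$
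>      add $r_{k,t}$ to $G_k$, and multiply $w_k$ by $1+r_{k,t}/\gamma_k$.
>    - (e) Each open $k$ with $w_k\ge\mu$ *wins*: close it and add $\gamma_k$ to $\Gamma$. Then close each open $k$ with $G_k<-16\Lambda^2\gamma_k$ or $t=\max I_k$.
>    - (f) If $\Gamma\ge B$, declare the leader *beaten* and leave the loop.
> 4. Close all challengers and set $a:=t+1$. Halve $H$ if the leader was beaten, and double it otherwise.

At most one challenger of each type is open at a time, and its weight is below $\mu$ in step (b). That step is therefore well defined. The algorithm keeps at most $\Lambda^2+1$ copies of $\mathsf A$ and trains at most one per round. It receives no information about the non-stationarity.

Several ingredients come from earlier work. The plan of searching dyadic intervals at random for improvements over a main learner, and of spending those improvements on a faster learner, is due to Zhang (2026). Negative regret pays for exploration in Qian and Wei (2026), and for restarts in Hazan and Li (2016). Randomly scheduled tests at many scales appear in Auer et al. (2019). The weight update is Prod against a benchmark (Cesa-Bianchi et al., 2007; Sani et al., 2014).

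Two features allow us to use $\mathsf A$ as a black box. First, each copy is trained at a fixed rate, however often it is played, so that we never estimate the losses of actions that no copy proposes. Second, the epoch length moves both up and down, so that the leader needs no tracking guarantee of its own.

## 3 Switching Regret Analysis

**Theorem 1.** *Under Assumption 1, in every environment, Algorithm 2 guarantees with probability at least $1-\delta$ that*
$$
R_T(u)\le2^{24}\,\Lambda^9\,c\;S(u)^{1-\beta}\,T^\beta\qquad\text{for all }u\in\mathcal X^T .
$$

We have not optimized the constant or the power of $\Lambda$.

*Proof.* Until the last step, fix a deterministic comparator $u$ with at most $S$ pieces. Put $\varepsilon:=e^{-4\Lambda}$.

We use one concentration inequality. Let $(M_t)$ be a finite adapted sequence, let $\mathbb E_t$ denote expectation given the past, and let $\eta>0$ be a constant with $\eta|M_t|\le1$. With probability at least $1-\varepsilon$,
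$$
\sum_tM_t\le\sum_t\mathbb E_tM_t+\eta\sum_t\mathbb E_tM_t^2+\frac{4\Lambda}\eta. \tag{1}
$$
This follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality.

Every type satisfies
$$
c\ell^\beta=\gamma q^\beta,\qquad q\gamma\ge c\ge2,\qquad \ell/q\le\gamma^2/4. \tag{2}
$$
The first relation restates the definition of $q$. The second holds because $q\gamma\ge c^p\gamma^{2-p}$. The third holds because $1\le\ell/q=(\gamma/c)^p\le(\gamma/c)^2$. In particular $|r_{k,t}|\le1/q_k\le\gamma_k/2$, so all weights stay positive.

Index the epochs by $\tau$, and let $H_\tau$ be their planned lengths. Let $\sigma_\tau:=-1$ if the leader of epoch $\tau$ is beaten, and $\sigma_\tau:=1$ otherwise.

**Claim 1.** *In every run, $\sum_\tau H_\tau\le4T$ and $\sum_\tau\sigma_\tau H_\tau^\beta\le5T^\beta$.*

*Proof of Claim 1.* No type has $\ell=1$, so the leader cannot be beaten when $H=1$. Thus $(H_\tau)$ is a walk on the powers of two, started at $1$. Let $U_H$ count its steps from $H$ to $2H$, and let $U'_H$ count its steps from $2H$ to $H$. These steps alternate, so
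$$
U'_H\le U_H\le U'_H+1 .
$$
An epoch followed by a longer one lasts its full planned length, so $\sum_HHU_H\le T-1$. Reaching $H_\tau$ requires a step up from each of $1,2,\dots,H_\tau/2$, so $H_\tau\le T$. Counting the last epoch separately, we get
$$
\sum_\tau H_\tau\le\sum_H(HU_H+2HU'_H)+T\le4T
$$
and
$$
\sum_\tau\sigma_\tau H_\tau^\beta\le\sum_{H\le T}(U_H-U'_H)H^\beta+T^\beta\le\Bigl(\frac1{1-2^{-1/2}}+1\Bigr)T^\beta\le5T^\beta.\qquad\square
$$

For the next four claims, fix an epoch and condition on everything that happened before it. This fixes $a,H,W,B$. Write $g:=cH^\beta$.

We introduce a *shadow run* of the epoch, which ignores the coins and the stopping rules. In it, the leader runs through all of $W$, and every challenger $k$ runs through all of $I_k$. Denote their proposals in round $t$ by $x_t$ and $x_{k,t}$. The leader is trained with $y_t(x_t,\omega_t)$ when $Z_t\ge1/2$. Challenger $k$ is trained with $y_t(x_{k,t},\omega_t)$ when $Z_t\in[o_k,o_k+q_k)$. Its score and weight are updated with
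$$
r_{k,t}:=2y_t(x_t,\omega_t)\,\mathbb I\{Z_t\ge1/2\}-\frac{y_t(x_{k,t},\omega_t)\,\mathbb I\{Z_t\in[o_k,o_k+\rho_{k,t})\}}{\rho_{k,t}},
$$
where $\rho_{k,t}:=q_k+\min(w_{k,t},\mu)$ and $w_{k,t}$ is the weight at the start of round $t$.

Give each copy the same internal randomness in both runs. By induction on $t$, the real leader agrees with its shadow during the epoch, and each real challenger agrees with its shadow while it is open. The shadow run is a function of $(Z_t,\omega_t)_{t\in W}$ and of the internal randomness of the copies. Consequently, **the shadow run is independent of the coins $(\chi_k)$**. This step relies on the environment being oblivious.

For $t\in W$ and $J\subset W$, define the leader's regret in the shadow run by
$$
h_t:=f_t(x_t)-f_t(u_t),\qquad D(J):=\sum_{t\in J}h_t .
$$

**Claim 2.** *Outside an event of probability at most $(4\Lambda^2+2)H\varepsilon$, the shadow run satisfies the following.*

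*(a) If $J$ is a prefix of $W$ on which $u$ is constant, then $D(J)\le4\Lambda g$.*

*(b) If $k=(I,\gamma)$ is a challenger, $u$ is constant on $I$, and $J$ is a prefix of $I$, then*
$$
\sum_{t\in J}r_{k,t}\ge D(J)-10\Lambda\gamma\qquad\text{and}\qquad\sum_{t\in I}r_{k,t}^2\le5\Lambda\gamma^2 .
$$

*Proof of Claim 2.* Given $(Z_t)_{t\in W}$, the training rounds of each copy are fixed, and on them the copy faces an environment as in Protocol 1. Assumption 1 therefore applies to its training rounds in $J$. Each use of Assumption 1 or of (1) below fails with probability at most $\varepsilon$.

For (a), apply (1) with $\eta=H^{-1/2}$ to the centered variables $(1-2\,\mathbb I\{Z_t\ge1/2\})h_t$, and then apply Assumption 1. This gives
$$
D(J)\le2\sum_{t\in J:\,Z_t\ge1/2}h_t+(1+4\Lambda)\sqrt H\le2g+(1+4\Lambda)\frac g2\le4\Lambda g .
$$

For (b), write $\ell=|I|$, $q=q_k$ and $r_t=r_{k,t}$, and let
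$$
A_t:=\frac{\mathbb I\{Z_t\in[o_k,o_k+q)\}}q\bigl(f_t(x_{k,t})-f_t(u_t)\bigr).
$$
By (1) with $\eta=1$, the number $N$ of training rounds of $k$ in $J$ is at most $2q\ell+4\Lambda$. Assumption 1, (2) and $\beta\ge1/2$ then give
$$
\sum_{t\in J}A_t\le\frac{cN^\beta}q\le\frac{2c(q\ell)^\beta}q+\frac{4\Lambda c}q\le2\gamma q^{2\beta-1}+4\Lambda\gamma\le(2+4\Lambda)\gamma .
$$
The proposals and $\rho_{k,t}$ are determined before $Z_t$ and $\omega_t$ are drawn. Hence
$$
\mathbb E_t[r_t+A_t]=h_t,\qquad|r_t+A_t|\le\frac2q\le\gamma,\qquad\mathbb E_t(r_t+A_t)^2\le2+\frac4q\le\frac5q .
$$
Applying (1) to $-(r_t+A_t)$ with $\eta=1/\gamma$, and using (2), we obtain
$$
\sum_{t\in J}(r_t+A_t)\ge D(J)-\frac{5\ell}{q\gamma}-4\Lambda\gamma\ge D(J)-\Bigl(\frac54+4\Lambda\Bigr)\gamma .
$$
Subtracting the bound on $\sum_{t\in J}A_t$ proves the first inequality, since $13/4+8\Lambda\le10\Lambda$.

The variables $r_t^2/\gamma^2$ lie in $[0,1]$, and their conditional means sum over $I$ to at most $2\ell/(q\gamma^2)\le1/2$. By (1) with $\eta=1$, their sum is at most $1+4\Lambda\le5\Lambda$.

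Challengers of the same type have disjoint intervals, so there are at most $\Lambda^2H$ pairs $(k,J)$. Each pair involves at most four failure events. Each of the at most $H$ prefixes in (a) involves two. $\square$

Call a challenger $(I,\gamma)$ a *witness* if $u$ is constant on $I$, $D(I)\ge16\Lambda\gamma$, and $D(I')<16\Lambda\gamma$ for every dyadic $I'\subsetneq I$. Being a witness depends only on the shadow run.

**Claim 3.** *Suppose that the conclusions of Claim 2 hold. If $k=(I,\gamma)$ is a witness with $\chi_k=1$, and the epoch includes round $\max I$, then $k$ wins by the end of that round.*

*Proof of Claim 3.* Let $J$ be a nonempty prefix of $I$. The set $I\setminus J$ is a disjoint union of at most $\Lambda$ proper dyadic subintervals of $I$. Therefore
$$
\sum_{t\in J}r_{k,t}\ge D(I)-D(I\setminus J)-10\Lambda\gamma\ge-16\Lambda^2\gamma ,
$$
and $k$ is never closed because of its score. Unless it wins earlier, it stays open throughout $I$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, its final weight then satisfies
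$$
\ln\frac{w_k}{\mu/T}\ge\frac1\gamma\sum_{t\in I}r_{k,t}-\frac1{\gamma^2}\sum_{t\in I}r_{k,t}^2\ge(16-10-5)\Lambda\ge\ln T .
$$
So $w_k\ge\mu$, and $k$ wins. $\square$

The next claim shows that the epoch ends before the leader can accumulate a large switching regret.

**Claim 4.** *Let $E\subset W$ be the set of rounds that the epoch actually lasts, and let $s$ be the number of constant pieces of $u$ on $E$. Outside the exceptional event of Claim 2 and a further event of probability at most $\varepsilon$,*
$$
D(E)\le2^{21}\Lambda^9\,g\,s^{1-\beta}.
$$

*Proof of Claim 4.* For $t\in W$, split $\{a,\dots,t\}$ into the maximal intervals $Q_1,Q_2,\dots$ on which $u$ is constant. Let $\gamma_i$ be the largest power of two $\gamma\le B$ such that some dyadic $I\subset Q_i$ has $D(I)\ge16\Lambda\gamma$. Let $I_i$ be the earliest of the shortest such intervals for $\gamma=\gamma_i$. If there is no such power of two, set $\gamma_i:=1/2$. Define
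$$
\mathcal I:=\{i:\gamma_i^p\ge c^p|Q_i|/\mu\}.
$$
For $i\in\mathcal I$ we have $1\le\gamma_i\le D(I_i)\le|I_i|$ and $|I_i|(c/\gamma_i)^p\le\mu$. So $k_i:=(I_i,\gamma_i)$ is a challenger, and it is a witness because $I_i$ is shortest. Also,
$$
\sum_{i\notin\mathcal I}\gamma_i^p\le c^pH/\mu=4\Lambda^2g^p<B^p. \tag{3}
$$
In particular, $\gamma_i=B$ implies $i\in\mathcal I$.

Call $t$ *critical* if some $\gamma_i$ equals $B$, or if $m:=\sum_{i\in\mathcal I}(\gamma_i/B)^p\ge10\Lambda$. Now condition on the shadow run. This fixes all the objects just defined and does not change the law of the coins.

Suppose that a critical round exists, and let $t^\star$ be the first one. Using the objects defined for $t=t^\star$, set
$$
\Sigma:=\sum_{i\in\mathcal I}\chi_{k_i}\gamma_i/B .
$$
If some $\gamma_i$ equals $B$, then its coin equals $1$, so $\Sigma\ge1$. Otherwise $\Sigma$ is a sum of independent variables in $[0,1]$, with mean $m\ge10\Lambda$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
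$$
\mathbb P(\Sigma<1)\le e\,\mathbb E e^{-\Sigma}\le e^{1-m/2}\le\varepsilon .
$$
When $\Sigma\ge1$, the epoch cannot continue past $t^\star$. Indeed, if it reaches that round, Claim 3 gives $\Gamma\ge B\Sigma\ge B$ by the end of it.

Thus, whether or not a critical round exists, outside the stated events no round before $\max E$ is critical. If $|E|=1$, the claim is trivial. Otherwise take $t=\max E-1$, for which there are at most $s$ pieces $Q_i$.

Each $\gamma_i$ is less than $B$, so by maximality every dyadic $I\subset Q_i$ has $D(I)<32\Lambda\gamma_i$. It follows that $D(Q_i)\le64\Lambda^2\gamma_i$. By (3) and $m<10\Lambda$, we also have $\sum_i\gamma_i^p\le11\Lambda B^p$. Hölder's inequality gives
$$
D(E)\le1+64\Lambda^2\sum_i\gamma_i\le1+64\Lambda^2s^{1-\beta}(11\Lambda)^\beta B\le2^{10}\Lambda^3Bs^{1-\beta}.
$$
It remains to use $B\le2^{11}\Lambda^6g$. $\square$

**Claim 5.** *With probability at least $1-\varepsilon$, the challengers of the epoch satisfy $\sum_k\chi_kq_k\gamma_k\le4\Lambda^2g$.*

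*Proof of Claim 5.* By (2), each term is at most $q_k^\beta\gamma_k=c|I_k|^\beta\le g$. Since $B\ge g$ and $g^p=c^pH$, its mean is
$$
|I_k|c^pB^{1-p}\le|I_k|c^pg^{1-p}=g\,|I_k|/H .
$$
These means sum to at most $\Lambda^2g$. By (1) with $\eta=1/g$, the total is at most $2\Lambda^2g+4\Lambda g\le4\Lambda^2g$. $\square$

We now return to the real run over all $T$ rounds, with $x_t$ the proposal of the current leader. Define
$$
\Xi_t:=f_t(X_t)-f_t(x_t)+\sum_{k\text{ open in round }t}(q_k+w_{k,t})\,r_{k,t}.
$$
An open challenger $k$ is played with probability $q_k+w_{k,t}$, and $\mathbb E_tr_{k,t}=f_t(x_t)-f_t(x_{k,t})$. Hence $\mathbb E_t\Xi_t=0$.

These probabilities sum to at most $1/2$, so the sum in the definition of $\Xi_t$ lies in $[-1,1]$, and $|\Xi_t|\le2$. By (1) with $\eta=1/(2\sqrt T)$, we have $\sum_t\Xi_t\le9\Lambda\sqrt T$ with probability at least $1-\varepsilon$.

The weight update says that $w_{k,t}r_{k,t}=\gamma_k(w_{k,t+1}-w_{k,t})$. Summing over rounds therefore yields the identity
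$$
R_T(u)=\sum_t\Xi_t+\sum_\tau\Bigl(D_\tau-\sum_{k\in\mathcal K_\tau}q_kG_k-\sum_{k\in\mathcal K_\tau}\gamma_kw_k\Bigr)+\frac\mu T\sum_\tau\sum_{k\in\mathcal K_\tau}\gamma_k. \tag{4}
$$
Here $D_\tau$ is the quantity $D(E)$ of epoch $\tau$, $\mathcal K_\tau$ is the set of challengers opened in that epoch, and $G_k,w_k$ are final values. Since $\gamma_k\le|I_k|$, Claim 1 bounds the last term by $\mu\Lambda^2\sum_\tau H_\tau/T\le1$.

Given the past, the exceptional events of Claims 2, 4 and 5 in epoch $\tau$ have total probability at most $5\Lambda^2H_\tau\varepsilon$. Sum over epochs, take expectations and use Claim 1. With probability at least $1-21\Lambda^2T\varepsilon$, none of these events occurs and the bound on $\sum_t\Xi_t$ holds. Assume this from now on.

Let $g_\tau:=cH_\tau^\beta$, and let $s_\tau$ be the number of pieces of $u$ in epoch $\tau$. We bound the three terms in the bracket of (4) in turn.

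- By Claims 2(a) and 4,
 $$D_\tau\le4\Lambda g_\tau+2^{21}\Lambda^9g_\tau s_\tau^{1-\beta}\,\mathbb I\{s_\tau\ge2\}.$$
- By step (e) and $|r_{k,t}|\le\gamma_k$, every final score is at least $-17\Lambda^2\gamma_k$. Claim 5 then gives
 $$-\sum_{k\in\mathcal K_\tau}q_kG_k\le68\Lambda^4g_\tau .$$
- The sum $\sum_{k\in\mathcal K_\tau}\gamma_kw_k$ is nonnegative. If the leader is beaten, it is at least $\mu B\ge2^8\Lambda^4g_\tau$.

The bracket is therefore at most
$$
2^7\Lambda^4\sigma_\tau g_\tau+2^{21}\Lambda^9g_\tau s_\tau^{1-\beta}\,\mathbb I\{s_\tau\ge2\}.
$$
By Claim 1, the first terms sum to at most $640\Lambda^4cT^\beta$. For the second terms, $\sum_\tau(s_\tau-1)\le S-1$ implies $\sum_{\tau:s_\tau\ge2}s_\tau\le2S$. Hölder's inequality and Claim 1 give
$$
\sum_{\tau:s_\tau\ge2}H_\tau^\beta s_\tau^{1-\beta}\le(4T)^\beta(2S)^{1-\beta}\le4T^\beta S^{1-\beta}.
$$
Substituting into (4), we arrive at
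$$
R_T(u)\le9\Lambda\sqrt T+1+640\Lambda^4cT^\beta+2^{23}\Lambda^9cS^{1-\beta}T^\beta\le2^{24}\Lambda^9cS^{1-\beta}T^\beta-1 .
$$

Finally, for each $S\le T$, choose a comparator whose total loss is within $1$ of the infimum over comparators with at most $S$ pieces, and which itself has at most $S$ pieces. These $T$ comparators are deterministic, because the losses are. The last display holds for all of them except with probability $21\Lambda^2T^2e^{-4\Lambda}$. This is at most $\delta$, since $T\le\delta2^{\Lambda-1}$ and $\Lambda\ge2$. The bound for every $u$ follows. $\blacksquare$

We now specialize to convex losses. The total variation of the losses and the path length of a comparator are
$$
V:=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|,\qquad P(u):=\sum_{t=2}^T\|u_t-u_{t-1}\| .
$$

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body and let $L:=\ln(edT/\delta)$. There are a universal constant $C$ and a learner, given only $\mathcal X$, $T$ and $\delta$, with the following guarantee. In every environment with convex losses, with probability at least $1-\delta$, all $u\in\mathcal X^T$ satisfy*
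$$
R_T(u)\le CL^{15}\,d^{3/2}\sqrt{S(u)T}, \tag{5}
$$
$$
R_T(u)\le CL^{15}\bigl(d^{3/2}\sqrt T+d\,V^{1/3}T^{2/3}\bigr). \tag{6}
$$
*If the losses are also $1$-Lipschitz for $\|\cdot\|$, then on the same event (6) holds with $P(u)$ in place of $V$.*

*Proof.* We use the result of Bakhtiari et al. (2026, main theorem and the affine preprocessing that follows it). Consider any convex body, any horizon $n$, any $\delta'\in(0,1/2)$, convex losses in $[0,1]$, and conditionally centered noise $\xi_t$ with conditional moment $\mathbb Ee^{\xi_t^2}\le2$. With probability at least $1-\delta'$, their algorithm has static regret
$$
O\bigl(d^{3/2}\sqrt{\ln(ed)}\,\ln^5(100nd/\delta')\,\sqrt n\bigr).
$$
Our observations meet the noise condition after division by $3$.

Let $\mathsf A$ run this algorithm on consecutive blocks of lengths $1,2,4,\dots$, with $\delta'=e^{-4\Lambda}/\Lambda$. The guarantee also covers an unfinished block, because we can complete it with zero losses. Summing over blocks gives Assumption 1 with $\beta=1/2$ and $c=O(d^{3/2}L^6)$. Theorem 1 now gives (5).

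Let $\Delta$ stand for $V$, or for $P(u)$ in the Lipschitz case, and set $S:=1+\lfloor\Delta^{2/3}T^{1/3}/d\rfloor$. If $S>T$, then (5) already implies the desired bound.

Otherwise, following Besbes et al. (2015), split the rounds into at most $S$ blocks of length at most $2T/S$. On each block, replace $u$ by the constant $u_j$, where $j$ minimizes $f_j(u_j)$ over the block. For each $t$ in the block, $f_t(u_j)-f_t(u_t)$ is at most the block's contribution to $\Delta$. The new comparator $u'$ thus has $S(u')\le S$ and
$$
R_T(u)\le R_T(u')+2T\Delta/S .
$$
Apply (5) to $u'$, substitute the value of $S$, and enlarge $C$. $\blacksquare$

The base algorithm runs in polynomial time given standard oracle access to $\mathcal X$, and hence so does this learner.

**Optimality.** The exponents of $S$, $V$, $P$ and $T$ in Theorem 2 cannot be improved, by a standard two-point argument. Let $T=Sn$ and $\kappa:=1/(2\sqrt n)$. On each of $S$ blocks of length $n$, choose independently and uniformly one of the losses $f_\pm(x):=(1+|x\mp\kappa|)/4$ on $[-1,1]$, and use Bernoulli observations.

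Given the earlier blocks, the two laws of a block have Kullback–Leibler divergence at most $4n\kappa^2/3=1/3$. Their total variation distance is therefore at most $1/2$. At every action, the two excess losses sum to at least $\kappa/2$. So every learner has expected regret at least $\kappa/8$ per round against the sequence $u$ of minimizers. Both $V$ and $P(u)$ are at most $\Delta:=Tn^{-3/2}$, and
$$
\mathbb ER_T(u)\ge\frac T{16\sqrt n}=\frac{\sqrt{ST}}{16}=\frac{\Delta^{1/3}T^{2/3}}{16}.
$$

We do not determine the optimal power of $d$. Theorem 1 transfers any improved high-probability static bound to the switching problem. Conversely, static lower bounds for oblivious environments, such as the $d^{4/3}\sqrt n$ bound of Rajaraman and Han (2026), transfer by concatenating blocks.

**Unbounded noise.** Theorem 2 extends to centered additive noise $\xi_t$ with $\mathbb Ee^{\xi_t^2}\le2$, provided that its law depends only on $(t,X_t)$. Let $\rho:=\delta/T$ and $M:=\sqrt{\ln(2/\rho^2)}$. Then $\mathbb P(|\xi_t|>M)\le\rho^2$, and by Cauchy–Schwarz the mean $\nu$ of $\xi_t\mathbb I\{|\xi_t|\le M\}$ satisfies $|\nu|\le\rho$.

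For the analysis, replace this truncated variable by $-(1-\rho)\nu/\rho$ with probability $\rho$. The resulting noise is centered and bounded by $M$. It equals the original noise in all rounds, except with probability at most $2\delta$. It therefore suffices to divide the observations by $M+1$ and clip them to $[-1,1]$. The bounds grow by a factor $O(\sqrt L)$ and hold with probability at least $1-3\delta$.

## References

- P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
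- E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. *NeurIPS*, 2025.
- T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Rumi, A. Jacobsen, N. Cesa-Bianchi, and F. Vitale. Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916, 2026.
- A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.
- Y. Wang. On adaptivity in nonstationary stochastic optimization with bandit feedback. *Operations Research*, 2025.
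- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
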